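# Knockoff Inference for Partially Linear Models under Heteroscedastic and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing knockoff theory for partially linear models (PLM) controls the false discovery rate (FDR) when the noise is independent of the covariates. Its power guarantee also needs Gaussian noise, an incoherent design, and nonlinear signals above the estimation rate. We assume only that the noise has conditional mean zero and a bounded moment of order $\nu>1$. We give a polynomial-time procedure with finite-sample FDR control for both parts of the model, and prove that its power tends to one without incoherence. A lower bound shows that its signal threshold has the optimal exponent for every $\nu$. For components of Sobolev smoothness $\alpha$, this exponent has three phases. It equals the estimation exponent $\alpha/(2\alpha+1)$ at $\nu=2$, and the Gaussian testing exponent $2\alpha/(4\alpha+1)$ exactly when $\nu\ge2+1/(2\alpha)$.

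## Introduction

Linear models are easy to interpret, while nonparametric models can follow effects of unknown shape. The partially linear model uses each where it is needed and has a long record of applications (Engle et al. 1986). Its additive form is

$$y=\mu+\sum_{k=1}^q\beta_kz_k+\sum_{j=1}^pf_j(x_j)+\varepsilon .\tag{1}$$

Knockoffs (Barber and Candès 2015; Candès et al. 2018) control the FDR of variable selection by comparing each covariate with a synthetic copy. Dai, Lyu, and Li (2023) developed them for additive models. The closest work to ours is the integral-based knockoff (IKO) procedure of Wang et al. (2026), which controls the FDR in both parts of (1). Its power theorem assumes independent Gaussian noise, eigenvalue and mutual incoherence conditions, and

$$|\beta_k|\gg\sqrt{(\log q)/n},\qquad \|f_j\|_1\gg n^{-\alpha/(2\alpha+1)}+\sqrt{(\log p)/n}\tag{2}$$

for all active variables.

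With Gaussian noise, detecting a function is easier than estimating it (Ingster and Suslina 2003). Butucea and Stepanova (2017) and Liu (2025) derive the corresponding selection rates for additive models, and Wahl (2014) treats random designs. Specification tests allow heteroscedastic errors with bounded conditional fourth moments (Horowitz and Spokoiny 2001). Asymptotic inference on the conditional mean is studied by Zhang and Janson (2020) and Lundborg et al. (2024).

We know of no result that identifies the selection threshold when only an unconditional moment of the noise is bounded. The **key challenge** is that a variable with no effect on the mean may still govern the variance, skewness or tails of $y$. The sign-flip property of knockoff statistics can then fail, and rare large errors can imitate or conceal a signal.

We propose *robust integral-based knockoffs* (RIKO) and make the following contributions.

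i) *FDR control under a moment bound.* The FDR is controlled in finite samples, however the noise law depends on the covariates.

ii) *Power without incoherence.* Up to logarithms in $n,p,q$, signals above $n^{-\gamma_{\mathcal L}}$ and $n^{-\gamma_{\mathcal N}}$ suffice in the linear and nonlinear parts. With $\nu'=\nu/(\nu-1)$ and $\nu_*=2+1/(2\alpha)$,

$$\gamma_{\mathcal L}=\min\Big\{\frac12,\frac1{\nu'}\Big\},\qquad
\gamma_{\mathcal N}=\begin{cases}\alpha/(\alpha\nu'+1),&1<\nu\le2,\\ 2\alpha/\{(2\alpha+1)\nu'\},&2\le\nu\le\nu_*,\\ 2\alpha/(4\alpha+1),&\nu\ge\nu_*.\end{cases}\tag{3}$$

iii) *Optimality.* No FDR-controlling rule achieves a larger exponent. Thus the exponent in (2) is the right one for finite variance, and can be improved whenever $\nu>2$.

| Properties | IKO | Ours |
|---|---|---|
| FDR, independent noise | ✓ | ✓ |
| FDR, covariate-dependent noise | × | ✓ |
| Power without incoherence | × | ✓ |
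| Power with infinite variance | × | ✓ |
| Nonlinear exponent, Gaussian noise | $\alpha/(2\alpha+1)$ | $2\alpha/(4\alpha+1)$ |
| Lower bound with matching exponent | × | ✓ |

Table 1: Comparison of guarantees (✓: established, ×: not established).

## Preliminaries

Write $\mathbf u=(\mathbf z,\mathbf x)\in[0,1]^d$ with $d=q+p$, and index all components by $j\in[d]$. Then

$$y=F(\mathbf u)+\varepsilon,\qquad F(\mathbf u)=\mu+\sum_{j=1}^df_j(u_j),$$

where $f_j(t)=\beta_jt$ for $j\le q$ and $\mathbf Ef_j(u_j)=0$ for $j>q$. The active sets are $\mathcal L=\{j\le q:\beta_j\ne0\}$ and $\mathcal N=\{j>q:f_j\not\equiv0\}$, of sizes $s_1$ and $s_2$. All other variables are null.

The i.i.d. sample is split into four folds, each of size $n\ge3$. Norms of univariate functions refer to Lebesgue measure on $[0,1]$.

### Piecewise polynomial estimation

Fix $\alpha\ge1$ and an integer $\varrho\ge\max(\alpha,2)$. Let $\mathcal V_l$ consist of the piecewise polynomials of degree below $\varrho$ on $2^l$ equal intervals, and let $\mathcal V_{-1}$ be the constants. Write $P_l$ for the $L^2$ projection onto $\mathcal V_l$. For $g\in\mathcal V_l$ and $f$ in the Sobolev ball $W_2^\alpha(R)$, standard approximation theory (DeVore and Lorentz 1993) gives

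$$\|g\|_\infty\le C2^{l/2}\|g\|_2,\qquad\|f\|_\infty\le C,\qquad\|f-P_lf\|_2\le C2^{-\alpha l}.\tag{4}$$

### Knockoff variable construction

We work in the model-X setting, where the law of $\mathbf u$ is known. The knockoff $\tilde{\mathbf u}$ is independent of $y$ given $\mathbf u$, and swapping any set of pairs $(u_j,\tilde u_j)$ preserves the law of $(\mathbf u,\tilde{\mathbf u})$. Let $\mathbf u^{(j)}$ be $\mathbf u$ with $u_j$ replaced by $\tilde u_j$, and define

$$\mathcal E_j(g,h)=\tfrac12\mathbf E\big[\{g(u_j)-g(\tilde u_j)\}\{h(u_j)-h(\tilde u_j)\}\big].$$

For an estimate $\hat{\mathcal S}$ of an active set $\mathcal S$,

$$\mathbf{FDR}(\hat{\mathcal S})=\mathbf E\frac{|\hat{\mathcal S}\setminus\mathcal S|}{|\hat{\mathcal S}|\vee1},\qquad\mathbf{Power}(\hat{\mathcal S})=\mathbf E\frac{|\hat{\mathcal S}\cap\mathcal S|}{|\mathcal S|\vee1}.$$

## Robust Knockoff Inference for PLM

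The tuning parameters $\lambda,m,K_0,K,T$ below range over the powers of two in $[1,n^3]$.

We start with a multi-resolution group Lasso in the spirit of Yao and Zhang (2020). Consider functions

$$g(\mathbf u)=g_0+\sum_j\{g_j(u_j)-\mathbf Eg_j(u_j)\},\qquad g_j=\sum_lg_{jl}.$$

A linear variable has one block $g_{j0}$, a multiple of $t-1/2$. A nonlinear variable has blocks $g_{jl}\in\mathcal V_l\ominus\mathcal V_{l-1}$ for $0\le l\le\lceil\log_2n\rceil$. With $\Lambda=\log(nd)\log^3n$ and $\|\cdot\|_n$ the empirical norm on fold 1, set

$$\hat F\in\arg\min_g\|y-g\|_n^2+2\lambda\Omega(g),\qquad\Omega(g)=\sqrt{\Lambda/n}\Big(|g_0|+\sum_{j,l}2^{l/2}\|g_{jl}\|_2\Big).\tag{5}$$

### Integral-based knockoff statistics

For variable $j$, define the residual

$$r=y-\tfrac12\{\hat F(\mathbf u)+\hat F(\mathbf u^{(j)})\}=\tfrac12\{f_j(u_j)-f_j(\tilde u_j)\}+\zeta+\varepsilon.\tag{6}$$

Here $\zeta$ is the average of $F-\hat F$ at $\mathbf u$ and $\mathbf u^{(j)}$, so it is unchanged by swapping pair $j$.

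For a *witness* function $h:[0,1]\to[-1,1]$, put $H=h(u_j)-h(\tilde u_j)$. If $\mathbf E[\varepsilon\mid\mathbf u]=0$, then $\mathbf E[rH]=\mathcal E_j(f_j,h)$. For an independent uniform pair and $h=\operatorname{sgn}f_j$, this equals $\int|f_j|$, the importance measure behind IKO.

For linear variables we use $h(t)=\pm t$. For nonlinear variables we learn $h$. Divide $[0,1]$ into equal bins $I_1,\dots,I_m$ and put

$$D_b=1\{u_j\in I_b\}-1\{\tilde u_j\in I_b\},\quad\bar r=\max\{-1,\min(r/K,1)\},\quad w=\min(1,r^2/K_0^2).$$

On $I_b$, the witness takes the value

$$h_b=\tanh(S_b/k_b),\qquad k_b=1+\sum_{i\in\text{fold }2}w_iD_{ib}^2,\qquad S_b=\sum_{i\in\text{fold }3}\bar r_iD_{ib}.\tag{7}$$

The divisor $k_b$ downweights noisy bins, adapting the flattening device of Diakonikolas and Kane (2016). Learning a test direction on a separate fold follows Lundborg et al. (2024).

The last fold evaluates the witness through

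$$\Gamma_j=e^{-n(\sigma/T)^\nu}\prod_{i\in\text{fold }4}\psi\Big(\frac{r_iH_i}{16T}\Big),\qquad\psi(t)=1+\max\{-\tfrac12,\min(t,\tfrac14)\}.\tag{8}$$

This product combines ideas from model-X betting (Shaer, Maman, and Romano 2023) and robust mean estimation (Catoni 2012). The unequal clipping levels keep it valid however inaccurate $\hat F$ is.

### Data-dependent thresholds

Let $e_j$ be the average of $\Gamma_j$ over all $O(\log^5n)$ choices of tuning parameters and witnesses. We apply the e-BH rule (Wang and Ramdas 2022), which Ren and Barber (2024) connected to knockoffs:

$$\hat k=\max\Big\{k:\#\Big\{j>q:e_j\ge\frac p{\tau k}\Big\}\ge k\Big\},\qquad\hat{\mathcal N}=\Big\{j>q:e_j\ge\frac p{\tau\hat k}\Big\}.\tag{9}$$

The set is empty if no $k\ge1$ qualifies. The set $\hat{\mathcal L}$ is defined in the same way from the $q$ linear variables.

**Algorithm 1: RIKO**

**Input:** data, level $\tau\in(0,1)$, moment parameters $(\nu,\sigma)$.

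1. Generate knockoffs and form four folds.
2. Fit (5) and compute the residuals (6).
3. Learn the witnesses (7).
4. Average the statistics (8) to obtain $e_j$.
5. Apply (9) to each part.

**Output:** $\hat{\mathcal L},\hat{\mathcal N}$.

The algorithm solves $O(\log n)$ group Lasso problems with $O(nd)$ coefficients and runs in polynomial time.

## Theoretical Analysis

This section treats FDR, power and optimality in turn. Proofs are in the supplementary material below.

### FDR analysis

**Assumption 1 (Noise)** *$\mathbf E[\varepsilon\mid\mathbf u]=0$ and $\mathbf E|\varepsilon|^\nu\le\sigma^\nu$, where $\nu>1$.*

**Lemma 1 (E-value property for the nulls)** *Under Assumption 1, $\mathbf Ee_j\le1$ for every null $j$. If $\varepsilon$ is independent of $\mathbf u$, this holds for all inputs $(\nu,\sigma)$, without Assumption 1.*

**Theorem 1 (FDR control of RIKO)** *In either case of Lemma 1, for all $n,p,q$ and $\tau$,*

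$$\mathbf{FDR}(\hat{\mathcal L})\le\tau,\qquad\mathbf{FDR}(\hat{\mathcal N})\le\tau.$$

**Remark 1** In the setting of IKO, no knowledge of the noise level is needed. With covariate-dependent noise some bound is unavoidable, since an event too rare to observe can change the mean (Bahadur and Savage 1956). Running both parts at level $\tau/2$ also controls the FDR of their union at $\tau$.

### Power analysis

The constants $\alpha,\varrho,R,\kappa,\nu,\sigma,\tau$ are fixed. Everything else may vary with $n$.

**Assumption 2 (Active variables)** *For $j\in\mathcal L$, $|\beta_j|\le n$ and $\mathbf E(u_j-\tilde u_j)^2\ge\kappa>0$. For $j\in\mathcal N$, $f_j\in W_2^\alpha(R)$, the density of $u_j$ lies in $[\kappa,1/\kappa]$, and $\mathcal E_j(g,g)\ge\kappa\operatorname{Var}g(u_j)$ for all bounded $g$.*

**Assumption 3 (Sparsity)** *With $b_n=\Lambda n^{-2\gamma_{\mathcal L}}$ and $\omega=(\nu-2)_+/(2\nu-2)$,*

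$$\eta_n^2:=(1+s_1)b_n+s_2b_n^{2\alpha/(2\alpha+1)}=o(n^{-\omega}).$$

Let $L_1=\log(eq\log n/s_1)$ and $L_2=\log(ep\log n/s_2)$. Define $\rho_{\mathcal L}=(L_1/n)^{\gamma_{\mathcal L}}$ and

$$\rho_{\mathcal N}=\Big(\frac{L_2}n\Big)^{\gamma_{\mathcal L}}+\begin{cases}n^{-\alpha/(\alpha\nu'+1)},&\nu\le2,\\[2pt] \big(L_2^{1/2-1/\nu}n^{-1/\nu'}\big)^{\frac{2\alpha}{2\alpha+1}}+\big(\sqrt{L_2}/n\big)^{\frac{2\alpha}{4\alpha+1}},&\nu>2.\end{cases}$$

Set $\chi_j=1$ if the law of $(u_j,\tilde u_j)$ is at least $\kappa$ times the product of its marginals. Otherwise set $\chi_j=\log(e\|f_j\|_\infty/\|f_j\|_1)$, which is $O(\log n)$ for the signals considered here.

**Theorem 2 (Power)** *Let $1<\nu\le\nu_*$, suppose Assumptions 1–3 hold, and let $\vartheta_n\to\infty$ arbitrarily slowly.*

*i) If $\mathcal L\ne\emptyset$ and $|\beta_j|\ge\vartheta_n\rho_{\mathcal L}$ for all $j\in\mathcal L$, then $\mathbf{Power}(\hat{\mathcal L})\to1$.*

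*ii) If $\mathcal N\ne\emptyset$ and $\|f_j\|_1\ge\vartheta_n\chi_j^{\alpha+1}\rho_{\mathcal N}$ for all $j\in\mathcal N$, then $\mathbf{Power}(\hat{\mathcal N})\to1$.*

*Both conclusions persist if RIKO is run with a larger exponent or another fixed $\sigma$. In particular, noise with more than $\nu_*$ moments is covered by taking $\nu=\nu_*$.*

**Remark 2** Assumption 2 involves one active variable and its own knockoff at a time. It imposes no incoherence and no condition on null variables. Gaussian knockoffs, mapped to $[0,1]$ by the normal distribution function, satisfy its design conditions when each active pair has absolute correlation bounded away from one.

Sparsity, which IKO restricts through incoherence, is explicit in Assumption 3. If $\log d=n^{o(1)}$, it allows $s_2$ nearly as large as $n^{2\alpha/(2\alpha+1)}$ at $\nu=2$, and $n^{(4\alpha-1)/(4\alpha+2)}$ at $\nu=\nu_*$.

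**Remark 3** For $\nu\ge2$ and $p,q\ge\log n$, the rates $\rho_{\mathcal L},\rho_{\mathcal N}$ are at most constant multiples of those in (2). For $\nu>2$ and $\log p=n^{o(1)}$, the nonlinear threshold is smaller by a power of $n$.

### Optimality analysis

**Theorem 3 (Lower bound)** *Fix $\nu>1$ and $\sigma,R>0$. Let the covariates be independent and uniform, and let $1\le s\le p$ with $s=n^{o(1)}$. Consider the models satisfying Assumption 1 with nonlinear components in $W_2^\alpha(R)$. Let $\hat{\mathcal N}$ be any rule, possibly randomized, with FDR at most $\tau$ over these models.*

*For every $\gamma>\gamma_{\mathcal N}$, there is a sequence of such models with $|\mathcal N|=s$ and $\min_{j\in\mathcal N}\|f_j\|_1\ge n^{-\gamma}$ along which*

$$\limsup_n\mathbf{Power}(\hat{\mathcal N})\le\tau.$$

*The same holds for the linear part, with $q$, $\gamma_{\mathcal L}$ and $|\beta_j|$ in place of $p$, $\gamma_{\mathcal N}$ and $\|f_j\|_1$.*

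**Remark 4** Power $\tau$ can be attained without looking at the data. Hence Theorems 2 and 3 show that (3) gives the minimax exponents when $\log d=n^{o(1)}$. The linear exponent is familiar from mean estimation (Devroye et al. 2016), and the last nonlinear phase is Ingster's. For the first two phases we use moment matching, a method associated with Lepski, Nemirovski, and Spokoiny (1999). The new step is a recursion that moves the discrepancy between two priors to successively larger and rarer outliers.

## Conclusion

RIKO controls the FDR in both parts of a PLM under a single moment bound and attains the optimal signal exponents without incoherence. The Gaussian exponent survives exactly when the noise has at least $2+1/(2\alpha)$ moments. This study is theoretical and reports no experiments. The lower bound does not determine subpolynomial factors, and we do not claim optimality for each polynomially large sparsity.

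## References

Bahadur, R. R.; and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27.

Barber, R. F.; and Candès, E. J. 2015. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43.

Butucea, C.; and Stepanova, N. 2017. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.*, 11.

Candès, E.; Fan, Y.; Janson, L.; and Lv, J. 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B*, 80.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48.

Dai, X.; Lyu, X.; and Li, L. 2023. Kernel knockoffs selection for nonparametric additive models. *JASA*, 118.

DeVore, R. A.; and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Devroye, L.; Lerasle, M.; Lugosi, G.; and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Ann. Statist.*, 44.

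Diakonikolas, I.; and Kane, D. M. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

Engle, R. F.; Granger, C. W.; Rice, J.; and Weiss, A. 1986. Semiparametric estimates of the relation between weather and electricity sales. *JASA*, 81.

Horowitz, J. L.; and Spokoiny, V. G. 2001. An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica*, 69.

Ingster, Y. I.; and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

Liu, S. 2025. Minimax-optimal univariate function selection in sparse additive models: rates, adaptation, and the estimation-selection gap. In *NeurIPS*.

Lundborg, A. R.; Kim, I.; Shah, R. D.; and Samworth, R. J. 2024. The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.*, 52.

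Ren, Z.; and Barber, R. F. 2024. Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B*, 86.

Shaer, S.; Maman, G.; and Romano, Y. 2023. Model-X sequential testing for conditional independence via testing by betting. In *AISTATS*.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. In *NIPS*. Extended version: arXiv:1009.3896.

Wahl, M. 2014. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wang, H.; Song, B.; Lan, R.; and Chen, H. 2026. Integral-based knockoffs inference for partially linear models. In *AAAI*.

Wang, R.; and Ramdas, A. 2022. False discovery rate control with e-values. *JRSS B*, 84.

Yao, Y.; and Zhang, C.-H. 2020. Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765.

Zhang, L.; and Janson, L. 2020. Floodgate: inference for model-free variable importance. arXiv:2007.01283.

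## Supplementary Material

### A. Proofs of Lemma 1 and Theorem 1

Let $\varphi(a)=a$ for $|a|\le3/8$ and $\varphi(a)=\operatorname{sgn}(a)/4$ otherwise. For all real $a,b$,

$$\psi(a+b)\le1+\varphi(a)+b\,1\{|a|\le\tfrac38\}+(|b|-\tfrac18)_+.\tag{10}$$

There are three cases to check.

- If $|a|\le3/8$, use $\psi(a+b)-1\le a+b+(-\frac12-a-b)_+$.
- If $a>3/8$, use $\psi\le5/4$.
- If $a<-3/8$, use $\psi(a+b)-1\le\max(-\frac12,a+b)\le-\frac14+(|b|-\frac18)_+$.

Condition on folds 1–3 and let $j$ be null, so that $r=\zeta+\varepsilon$. Take $a=\zeta H/(16T)$ and $b=\varepsilon H/(16T)$. Swapping pair $j$ changes the sign of $a$, so $\mathbf E\varphi(a)=0$. The term linear in $b$ has mean zero because $\mathbf E[\varepsilon\mid\mathbf u,\tilde{\mathbf u}]=0$. Since $|H|\le2$, the last term of (10) is at most $(|\varepsilon|/T)^\nu$.

Each of the independent factors $\psi$ in (8) therefore has mean at most $1+(\sigma/T)^\nu$, and $\mathbf E\Gamma_j\le1$. If instead $\varepsilon$ is independent of $\mathbf u$, then $rH$ is symmetric, and $\psi(t)+\psi(-t)\le2$ gives the same conclusion. Averaging proves Lemma 1.

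By (9), each selected $j$ satisfies $1/|\hat{\mathcal N}|\le\tau e_j/p$. Summing over nulls and taking expectations gives $\mathbf{FDR}(\hat{\mathcal N})\le\tau$. The linear part is identical. ∎

### B. Proof of Theorem 2

Fix a small $\delta>0$. We call an event *likely* if its probability is at least $1-C_0\delta$ for large $n$, with $C_0$ an absolute constant. The constants $c,C>0$ may depend on $\delta$ and the fixed parameters, but not on $n$ or $j$.

**Lemma 2 (Initial fit)** *For a suitable grid value $\lambda$, it is likely that $\mathbf E[|\hat F(\mathbf u)-F(\mathbf u)|^\nu\mid\text{fold }1]\le C$.*

*Proof.* Write $\|g\|_P^2=\mathbf Eg(\mathbf u)^2$.

*Step 1: empirical processes.* By (4), $\|g\|_\infty\le C\sqrt{n/\Lambda}\,\Omega(g)$. For fixed points $\mathbf u_i$, fixed numbers $c_i$ and independent random signs $\xi_i$,

$$\mathbf E\sup_{\Omega(g)\le1}\Big|\frac1n\sum_i\xi_ic_ig(\mathbf u_i)\Big|\le\frac C{\log^{3/2}n}\Big(\frac1n\sum_ic_i^2\Big)^{1/2}.\tag{11}$$

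Indeed, the supremum is a maximum over $O(d\log n)$ blocks. Each block contributes the Euclidean norm of a signed sum of vectors of lengths at most $C|c_i|/\sqrt{n\Lambda}$. This norm has mean at most $C(\sum c_i^2/(n\Lambda))^{1/2}$, and bounded differences gives sub-Gaussian deviations on the same scale. Taking the maximum costs a factor $C\sqrt{\log(nd)}$.

We also have $\mathbf E(\sum\varepsilon_i^2)^{1/2}\le\sigma n^{1/(\nu\wedge2)}$. By symmetrization, (11) and Markov's inequality, there is a grid value $\lambda\asymp n^{1/2-\gamma_{\mathcal L}}$ for which it is likely that

$$|\langle\varepsilon,g\rangle_n|\le\lambda\Omega(g)/2\quad\text{for all }g.\tag{12}$$

For the squared loss, Theorem 1 of Srebro, Sridharan, and Tewari (2010) gives the following. If a class is bounded by $A$ and has worst-case Rademacher complexity $\mathcal R$, then with probability $1-\delta$ all its members satisfy

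$$\|g\|_P^2\le2\|g\|_n^2+C\{\mathcal R^2\log^3n+A^2\log(1/\delta)/n\}.$$

Apply this to $\{\Omega\le1\}$, using (11) with $c_i=1$. By homogeneity, it is likely that

$$\|g\|_P\le C\{\|g\|_n+\Omega(g)\}\quad\text{for all }g.\tag{13}$$

*Step 2: compatibility.* Swap each pair according to an independent random sign $\xi_j$. Then $g(\mathbf u)$ has the law of a term free of the signs plus $\frac12\sum_j\xi_j\{g_j(u_j)-g_j(\tilde u_j)\}$. Assumption 2 and $\int g_j=0$ give

$$\|g\|_P^2\ge\tfrac12\sum_j\mathcal E_j(g_j,g_j)\ge c\sum_{j\in\mathcal L\cup\mathcal N}\sum_l\|g_{jl}\|_2^2.\tag{14}$$

Also $|g_0|=|\mathbf Eg|\le\|g\|_P$.

*Step 3: the error bound.* Obtain $F^*$ from $F$ by applying $P_{\lceil\log_2n\rceil}$ to each nonlinear component. By (4),

$$\|F-F^*\|_P\le Cs_2/n\le C\eta_n^2,\qquad\|F-F^*\|_\infty\le Cs_2/\sqrt n\le C\sqrt n\,\eta_n^2.$$

In particular, $\|F-F^*\|_n\le C\eta_n$ is likely.

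Let $\mathcal A$ contain the intercept, the active linear blocks, and the active nonlinear blocks with $2^l\le b_n^{-1/(2\alpha+1)}$. Write $\Omega_{\mathcal A}$ for the corresponding part of $\Omega$, and put $\Delta=\hat F-F^*$. Comparing the objective (5) at $\hat F$ and $F^*$ and using (12) yields

$$\tfrac12\|\Delta\|_n^2+\lambda\Omega(\Delta)\le4\lambda\Omega_{\mathcal A}(\Delta)+4\lambda\Omega_{\mathcal A^c}(F^*)+2\|F-F^*\|_n^2.$$

Since $\lambda^2\Lambda/n\asymp b_n$, Cauchy–Schwarz and (14) give $\lambda\Omega_{\mathcal A}(\Delta)\le C\eta_n\|\Delta\|_P$. Summing (4) over the remaining levels gives $\lambda\Omega_{\mathcal A^c}(F^*)\le C\eta_n^2$. As $\lambda\ge1$,

$$\|\Delta\|_n^2+\Omega(\Delta)\le C(\eta_n\|\Delta\|_P+\eta_n^2).$$

Together with (13) and $\eta_n\to0$, this implies $\|\Delta\|_P\le C\eta_n$ and $\Omega(\Delta)\le C\eta_n^2$. Therefore

$$\|\hat F-F\|_P\le C\eta_n,\qquad\|\hat F-F\|_\infty\le C\sqrt n\,\eta_n^2.$$

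The first bound suffices for $\nu\le2$. For $\nu>2$, the $\nu$th moment is at most $C\eta_n^2(\sqrt n\eta_n^2)^{\nu-2}=C(n^\omega\eta_n^2)^{\nu-1}$, which is bounded by Assumption 3. ∎

**Lemma 3 (Signal retained by the bins)** *For $j\in\mathcal N$ and $m$ a power of two,*

$$\theta:=\sum_b|\mathcal E_j(f_j,1_{I_b})|\ge c\|f_j\|_1/\chi_j-C(\chi_j/m)^\alpha.$$

*Proof.* Drop the index $j$, and let $\bar f$ be the step function of bin averages of $f$. If $m=2^{l+k}$ and $g\in\mathcal V_l$, equivalence of norms on polynomials gives $\|g-\bar g\|_1\le C2^{-k}\|g\|_1$. Apply this to $g=P_lf$ with $2^{-k}\asymp t$. Since averaging contracts $L^1$, (4) gives

$$\|f-\bar f\|_1\le t\|f\|_1+C(tm)^{-\alpha},\qquad0<t\le1.\tag{15}$$

If $m<2^k$, (15) holds simply because $\|f\|_1\le C$.

Below, expectations are over $u_j$. Put $e=\mathbf E|f-\bar f|$, and let $\bar\theta$ be the maximum of $\mathcal E(\bar f,h)$ over step functions on the bins with $|h|\le1$. Then $\theta\ge\bar\theta-2e$.

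If the law of the pair dominates $\kappa$ times the product of its marginals, take $h=\operatorname{sgn}\bar f$. The integrand of $\mathcal E(\bar f,h)$ is nonnegative, so

$$\bar\theta\ge\kappa\operatorname{Cov}(\bar f,h)\ge\kappa(\mathbf E|f|-2e).$$

Otherwise, let $a$ be a median of $\bar f(u_j)$ and take $h=\min\{(\bar f-a)_+/t,1\}$ for $t>0$. The function $th$ is a nondecreasing 1-Lipschitz transform of $\bar f$, and $h$ vanishes with probability at least $1/2$. Hence

$$\bar\theta\ge t\,\mathcal E(h,h)\ge\tfrac12\kappa t\,\mathbf Eh^2\ge\tfrac12\kappa t\,\mathbf P(\bar f-a\ge t).$$

The lower tail is treated in the same way, so $\mathbf P(|\bar f-a|\ge t)\le4\bar\theta/(\kappa t)$. Integrate from $\mathbf E|f|/4$ to $2\|f\|_\infty$, and use $\mathbf Ef=0$, to obtain

$$\tfrac12\mathbf E|f|-e\le\mathbf E|\bar f-a|\le\tfrac14\mathbf E|f|+C\chi\bar\theta.$$

In both cases, $\theta\ge c\|f\|_1/\chi-C\|f-\bar f\|_1$. Now use (15) with $t$ a small multiple of $1/\chi$. ∎

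Next, condition on fold 1, let $K\ge K_0$, and define

$$M_b=n\mathbf E[\bar rD_b],\quad V_b=n\mathbf E[\bar r^2D_b^2],\quad\bar k_b=\mathbf Ek_b,\quad g_b=\min(1,|M_b|/\bar k_b),$$

$$Q=\sum_b|M_b|g_b,\qquad Y=1+\sum_bV_b^2/\bar k_b.$$

**Lemma 4 (Witness)** *If $Q/Y\to\infty$, it is likely that $\sum_bM_bh_b\ge cQ$ and $\sum_bV_bh_b^2\le CQ$.*

*Proof.* Since $\bar r^2\le w$, we have $V_b\le\bar k_b$, and so

$$\sum_bV_bg_b^2\le\sum_b\bar k_bg_b^2\le Q.\tag{16}$$

The variable $k_b-1$ is a sum of independent terms in $[0,1]$. Chernoff's bound and $k_b\ge1$ give $\mathbf Ek_b^{-2}\le C\bar k_b^{-2}$.

Put $a_b=M_b/k_b$ and $Z_b=(S_b-M_b)/k_b$. Then $\mathbf E\min(1,a_b^2)\le Cg_b^2$ and $\mathbf E[Z_b^2\mid\text{fold }2]\le V_b/k_b^2$. Thus $\mathbf Eh_b^2\le C(g_b^2+V_b/\bar k_b)$, and $\mathbf E\sum V_bh_b^2\le C(Q+Y)$. Markov's inequality proves the second claim.

For the first claim we use

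$$|\tanh(a+z)-\tanh a-z\tanh'a|\le Cz^2/(1+a^2).$$

This follows from Taylor's formula when $|a|\le1$ or $|z|\le|a|/2$, and from the bound $2+|z|\tanh'a$ otherwise. Hence

$$M_bh_b=M_b\tanh a_b+a_b\tanh'(a_b)(S_b-M_b)+R_b,\qquad|R_b|\le C\min(|M_b|,k_b)Z_b^2.$$

We sum the three terms over $b$ separately.

- The first is nonnegative, and is at least $\delta|M_b|g_b/2$ when $k_b\le\bar k_b/\delta$. Bins violating this condition carry an expected fraction at most $\delta$ of $Q$. So the sum is at least $\delta Q/4$ with probability at least $1-2\delta$.
- The second sum is centered given fold 2. Each observation meets at most two bins, so its conditional variance is at most $2\sum V_b\min(1,a_b^2)$. By (16), this has mean at most $CQ$.
- The third satisfies $\mathbf E\sum|R_b|\le C\sum V_bg_b/\bar k_b\le C\sqrt{YQ}$, by Cauchy–Schwarz and (16).

It is therefore likely that $\sum M_bh_b\ge\delta Q/4-C\sqrt{YQ}\ge cQ$. ∎

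*Proof of Theorem 2.* Condition on fold 1 and the event of Lemma 2. Fix an active $j$, and write $L$ for $L_1$ or $L_2$ as appropriate. Assumption 3 implies $L=o(n)$. We shall find a witness, a grid value $K$, and numbers $\ell\ge L$ and $Q$ with $Q/\ell\to\infty$, for which it is likely that

$$n\mathbf E[\bar rH]\ge cQ,\qquad n\mathbf E[\bar r^2H^2]\le CQ,\qquad n\mathbf P(|r|>K)+nK^{-\nu}\le C\ell.\tag{17}$$

Here the expectations are conditional on folds 1–3.

*Linear variables.* Take $h(t)=\operatorname{sgn}(\beta_j)t$, $\ell=L$ and $K\asymp(1+|\beta_j|)(n/L)^{1/(\nu\wedge2)}$. By (6), $n\mathbf E(|r|/K)^{\nu\wedge2}\le CL$. Therefore $n\mathbf E[\bar r^2H^2]\le CL$, and

$$Q:=n\mathbf E[\bar rH]\ge\frac{n\kappa|\beta_j|}{2K}-CL\ge\{c\min(\vartheta_n,1/\rho_{\mathcal L})-C\}L.$$

This gives (17).

*Nonlinear variables.* Now $\mathbf E|r|^\nu\le C$. Let $m$ be $\max(\rho_{\mathcal N}^{-1/\alpha},L)$ rounded up to a power of two, so that $m\le n$ for large $n$. Set $\ell=m$ if $\nu\le2$ and $\ell=L$ otherwise. Round up in the same way

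$$K_0=(n/m)^{1/(\nu\wedge2)},\qquad K=\max\{(n/\ell)^{1/\nu},\ \sqrt n\,(m\ell)^{-1/4}\}.$$

Then $K\ge K_0$, with equality for $\nu\le2$, and $nK^{-\nu}\le\ell\le m$. The definition of $\rho_{\mathcal N}$ gives

$$K\sqrt{m\ell}/n\le C\rho_{\mathcal N}.\tag{18}$$

Since $w\le(|r|/K_0)^{\nu\wedge2}$, we have $\sum\bar k_b\le m+2n\mathbf Ew\le Cm$. Cauchy–Schwarz gives $V_b^2\le\bar k_b\,n\mathbf E[\bar r^4D_b^2/w]$, with $0/0=0$. Thus $Y\le1+2n\mathbf E[\bar r^4/w]$.

For $\nu\le2$ we have $\bar r^4/w=w$, so $Y\le C\ell$. For $\nu>2$ we have $\bar r^4/w\le\bar r^4+K_0^2r^2/K^4$, so again

$$Y\le1+CnK^{-\nu}+Cn^2/(mK^4)\le C\ell.$$

Lemma 3 gives $\theta\ge c\vartheta_n\rho_{\mathcal N}$. Subtracting the clipping bias and using (18),

$$\sum_b|M_b|\ge n\theta/K-CnK^{-\nu}\ge c\vartheta_n\sqrt{m\ell}.$$

Since $|M_b|g_b\ge M_b^2/(|M_b|+\bar k_b)$, Cauchy–Schwarz yields

$$Q\ge\frac{(\sum|M_b|)^2}{\sum|M_b|+\sum\bar k_b}\ge c\vartheta_n\ell.$$

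Lemma 4 now gives (17), because $n\mathbf E[\bar rH]=\sum M_bh_b$ and $n\mathbf E[\bar r^2H^2]\le2\sum V_bh_b^2$.

*Evaluation on fold 4.* Let $T\ge K$ and $t=K/(16T)$. Using $\log(1+x)\ge x-x^2$ when $|r|\le K$, and $\psi\ge1/2$ otherwise,

$$\log\psi\{rH/(16T)\}\ge t\bar rH-t^2\bar r^2H^2-1\{|r|>K\}.$$

By (17) and the inequalities of Chebyshev and Markov, it is likely that

$$\log\Gamma_j\ge t(cQ-C\sqrt Q)-Ct^2Q-C\ell.$$

The last term includes the penalty in (8). It also covers a larger input exponent or another fixed $\sigma$, since $T\ge K\ge1$.

Choose $T/K$ to be a sufficiently large constant power of two. This lies on the grid because $K\le Cn^2$. Then $\log\Gamma_j\ge cQ\gg L$. Averaging over the grid costs only $O(\log\log n)=O(L)$ in the logarithm. Since $\delta$ was arbitrary,

$$\min_{j\in\mathcal N}\mathbf P\{e_j\ge2p/(\tau s_2)\}\to1.$$

The fraction of active variables reaching this value thus tends to one in probability. Whenever that fraction is at least $1/2$, rule (9) selects all of them. Hence $\mathbf{Power}(\hat{\mathcal N})\to1$, and the same argument applies to $\hat{\mathcal L}$. ∎

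### C. Proof of Theorem 3

For a finitely supported law $\pi$ on $\mathbb R$, let $g(\pi)$ be its mean and $v(\pi)$ its $\nu$th absolute moment. Write $[\pi]$ for the unit mass at $\pi$ in the space of laws.

**Lemma 5 (Matching priors)** *Fix integers $k,J\ge1$. For $0<a\le1$ and $B\ge2$, there are priors $\Pi_0,\Pi_1$ on such laws satisfying the following, with constants depending only on $k,J$:*

*i) $\int\pi^{\otimes k}d\Pi_0=\int\pi^{\otimes k}d\Pi_1$;*

*ii) $\Pi_0(g\ne0)\le Ca^2B^{-2J}$;*

*iii) $\Pi_1(|g|\ge a)\ge c$ and $\int g^2d\Pi_1\le Ca^2$;*

*iv) $\int v\,d\Pi_i\le C(a+a^2B^{1+J(\nu-2)_+})$ for $i=0,1$.*

*Proof.* Suppose $g(\pi)\ne0$, and let $z$ have the opposite sign, with $|z|\ge|g(\pi)|$. Put

$$\pi_x=(1-x)\pi+x\delta_z,\qquad t=\frac{|g(\pi)|}{|g(\pi)|+|z|}\le\frac12.$$

Then $g(\pi_t)=0$ and $g(\pi_{2t})=-g(\pi)$.

The map $x\mapsto\pi_x^{\otimes k}$ is a polynomial of degree at most $k$. Interpolate it at the points $i/k$ and take the second difference at $0,t,2t$. This gives numbers $c_i$, bounded by the second derivatives of the Lagrange polynomials, such that

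$$\Theta(\pi,z)=[\pi]-2[\pi_t]+[\pi_{2t}]-t^2\sum_{i=0}^kc_i[\pi_{i/k}]\tag{19}$$

integrates the $k$-fold product law to zero. In particular, its total mass is zero.

We build sums of such measures in the form $U_j-N_j+W_j$. Here $U_j,N_j\ge0$, and $N_j$ is supported on $\{g=0\}$. The signed remainder $W_j$ is supported on laws on $[-B^j,B^j]$ and has total variation at most $Ca^2B^{-2j}$.

Start from $\Theta(\delta_a,-1)$, for which $t\le a$. Its first and third terms form $U_0$, its second is $-N_0$, and its last is $W_0$. The laws in $U_0$ and $N_0$ have $|g|\le a$ and $v\le3a$.

To pass from $j$ to $j+1$, treat each atom $b[\pi]$ of $W_j$ as follows.

- If $b>0$, move it to $U$.
- If $b<0$ and $g(\pi)=0$, move it to $-N$.
- Otherwise add $|b|\,\Theta(\pi,-\operatorname{sgn}(g(\pi))B^{j+1})$. This cancels the atom, adds $2|b|[\pi_t]$ to $N$, and adds $|b|[\pi_{2t}]$ to $U$. The last term of (19) goes to $W_{j+1}$.

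In the third case $t\le1/B$, which gives the required bound on $W_{j+1}$. The mass added to $U$ and $N$ is at most $Ca^2B^{-2j}$. It sits on laws with $|g|\le B^j$ and $v\le3B^{(j+1)\nu-1}$. So this step adds at most $Ca^2$ to the integral of $g^2$, and at most $Ca^2B^{1+(j+1)(\nu-2)}$ to that of $v$.

After $J$ steps, $U_J+W_J^+$ and $N_J+W_J^-$ have the same mass, which lies in $[2,C]$. Normalize them to obtain $\Pi_1$ and $\Pi_0$, respectively. The remainder contributes at most $Ca^2$ and $Ca^2B^{J(\nu-2)}$ to the two integrals. Finally, $U_J\ge[\delta_a]$. All four claims follow. ∎

*Proof of Theorem 3.* Only exponents matter, so let $n$ now denote the total sample size. Fix a small $\delta>0$ and let $m=\lceil n^{\gamma_{\mathcal N}/\alpha}\rceil=o(n)$.

Choose a smooth $\phi\ge0$ with compact support in $(0,1/2)$ and $\int\phi=1$. Put $\phi_b(x)=\phi(mx-b+1)$. For $f=\sum_{b=1}^mc_b\phi_b$,

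$$\|f\|_{W_2^\alpha}\le Cm^\alpha\Big(\frac1m\sum_bc_b^2\Big)^{1/2},\qquad\Big\|f-\int f\Big\|_1\ge\frac1m\sum_b|c_b|.\tag{20}$$

The first bound follows by scaling and interpolation. The second holds because zero is a median of $f$.

We construct two priors on the law of a pair $(x,y)$, with $x$ uniform, whose $n$-sample mixtures are within $O(m^{-\delta})$ in total variation. Outside prior probability $O(m^{-\delta})$, they will satisfy:

- under both priors, $(\mathbf E|y|^\nu)^{1/\nu}\le n^{2\delta}$;
- under the first, $\mathbf E[y\mid x]=0$;
- under the second, $\mathbf E[y\mid x]$ has Sobolev norm at most one, and $L^1$ norm at least $cm^{-\alpha-\delta}$ after centering.

*The case $\nu<\nu_*$.* Apply Lemma 5 with

$$a=m^{-\omega},\quad B=m^\delta,\quad k=\lceil1/\delta\rceil,\quad J=\lceil(\tfrac12-\omega)/\delta\rceil+1.$$

Then $m^{1/2+\delta}a\le B^J\le m^{1/2+2\delta}a$. The definition of $\omega$ gives $a(\sqrt m\,a)^{(\nu-2)_+}=1$. Since $\nu-2\le1/2$,

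$$\Pi_0(g\ne0)\le Cm^{-1-2\delta},\qquad\int v\,d\Pi_i\le Cam^{2\delta}.\tag{21}$$

Put $K=\{n/(ma)\}^{1/\nu}$. In this range $\gamma_{\mathcal N}=\alpha/(\alpha\nu'+1-\omega)$, so $Kma/n\asymp m^{-\alpha}$.

Under prior $i$, draw $\pi^{(1)},\dots,\pi^{(m)}$ independently from $\Pi_i$. An observation with $x\in I_b$ is *marked* with probability $m^{1-\delta}\phi_b(x)/n$. Its response is $K$ times a draw from $\pi^{(b)}$ if it is marked, and zero otherwise.

The covariates and marks have the same law under both priors. The number of marks in a bin is binomial with mean $m^{-\delta}$. So the probability that some bin has more than $k$ marks is at most $m^{1-\delta(k+1)}\le m^{-\delta}$. Outside this event, Lemma 5(i) makes the conditional laws of all responses identical. This proves the total variation bound.

For some $A\asymp m^{-\alpha-\delta}$, the model satisfies

$$\mathbf E[y\mid x]=A\sum_b\frac{g(\pi^{(b)})}a\phi_b(x),\qquad\mathbf E|y|^\nu=\frac{m^{-\delta}}{ma}\sum_bv(\pi^{(b)}).$$

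The first two required properties follow from (21), by Markov's inequality and a union bound. The third follows from (20) and Lemma 5(iii), using Markov's inequality for the Sobolev norm and Chebyshev's for the $L^1$ norm.

*The case $\nu\ge\nu_*$.* We use Ingster's construction. Take standard Gaussian noise, and compare zero with $A\sum_b\xi_b\phi_b$, where $A=m^{-\alpha-\delta}$ and the $\xi_b$ are independent random signs. Bounding the Kullback–Leibler divergence through the chi-square divergence given the design yields

$$\mathrm{KL}\le\mathbf E\sum_b\log\cosh\Big(A^2\sum_i\phi_b(x_i)^2\Big)\le CA^4n^2/m\le Cm^{-4\delta}.$$

Pinsker's inequality and (20) give the required properties.

*From testing to selection.* Take $s$ independent copies $(x_j,y_j)$ of the construction, including the prior, and set $y=n^{-3\delta}s^{-1}\sum_jy_j$. The remaining covariates are independent of these. The total variation distance and the exceptional prior probabilities are $O(sm^{-\delta})=o(1)$.

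Outside the exceptional events, and for large $n$, Assumption 1 and the Sobolev bound hold. Under the second prior there are $s$ active components, each with $L^1$ norm at least $n^{-\gamma_{\mathcal N}-5\delta}$. Under the first, every variable is null, so FDR control gives $\mathbf P(\hat{\mathcal N}\ne\emptyset)\le\tau$.

The average of $\mathbf P(\hat{\mathcal N}\ne\emptyset)$ under the second prior is therefore at most $\tau+o(1)$. This probability bounds the power, so some admissible model has power at most $\tau+o(1)$. Taking $5\delta<\gamma-\gamma_{\mathcal N}$ proves the nonlinear claim.

*Linear variables.* For $\nu\ge2$, compare the slopes $0$ and $n^{-1/2-\delta}$ under Gaussian noise. For $\nu<2$, compare $y=0$ with a response equal to $n^{1/\nu}$ with probability $n^{-1-\delta}z$, and zero otherwise. In both cases the alternative has slope $n^{-\gamma_{\mathcal L}-\delta}$ and a bounded $\nu$th moment, and the $n$-sample total variation distance is $O(n^{-\delta})$. The same reduction completes the proof. ∎
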